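\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\LARGE\textbf{A short proof of the rate of convergence of fully connected
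deep neural network regression estimates with sigmoid activation function}}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Langer proved that least squares estimators based on fully connected deep
neural networks (DNNs) with sigmoid activation function, fixed depth and
polynomially bounded weights estimate hierarchical composition models at a
rate which does not depend on the input dimension. This article gives a short,
self-contained proof of her theorem. Earlier proofs of such rates approximate
the regression function uniformly, which requires a separate construction
near the boundaries of a grid. We approximate it only at the design points,
and we choose the grid so that its boundaries miss these points. A piecewise
Taylor polynomial is then computed exactly by three layers of thresholds and
products, and a single substitution turns all layers into sigmoid layers. The
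argument also shows that three hidden layers per level of the model suffice,
whatever the smoothness and the dimension.

\section{Introduction}
Rates of convergence for DNN regression estimators usually rest on long
explicit constructions, in which it is hard to see what produces the rate. For
the theorem of Langer \cite{La21a} we show that very little is needed. We
first recall the setting.

\subsection{Nonparametric regression}
Let $(\X,Y),(\X_1,Y_1),\dots,(\X_n,Y_n)$ be i.i.d.\ with values in
$\R^d\times\R$ and $\E\{Y^2\}<\infty$. From the $n$ indexed pairs we estimate
the regression function $m(\x)=\E\{Y|\X=\x\}$. The quality of a function $h$
is measured by its $L_2$ error
\[
R(h)=\int|h(\x)-m(\x)|^2\,{\Pr}_{\X}(d\x).
\]

\subsection{Neural networks}
Let $\sigma(t)=1/(1+e^{-t})$ act on vectors componentwise. The class
$\F(L,r,\alpha)$ of fully connected DNNs with $L$ hidden layers of $r$ neurons
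consists of the functions
\[
A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0,
\]
where $A_0:\R^d\to\R^r$, $A_1,\dots,A_{L-1}:\R^r\to\R^r$ and $A_L:\R^r\to\R$
are affine and all their coefficients, including the constant terms, lie in
$[-\alpha,\alpha]$. These coefficients are the weights. Since weights may
vanish, the class contains narrower networks as well.

\subsection{Least squares estimator}
Given such a class and a level $\beta>0$, set
\begin{equation}\label{lse}
\tilde m_n=\arg\min_{f\in\F(L,r,\alpha)}\frac1n\sum_{i=1}^n|Y_i-f(\X_i)|^2
\quad\text{and}\quad m_n=T_\beta\tilde m_n,
\end{equation}
where $T_\beta t=\max\{-\beta,\min\{t,\beta\}\}$. The minimum exists by
compactness, and any measurable choice of a minimizer is allowed.

\subsection{Curse of dimensionality}
\begin{definition}
Let $p,C>0$ and $q=\lceil p\rceil-1$. A function $g:\R^K\to\R$ is
$(p,C)$-smooth if its partial derivatives of order $q$ exist and
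$|\partial^{\bk}g(\x)-\partial^{\bk}g(\z)|\le C\|\x-\z\|^{p-q}$ whenever
$\|\bk\|_1=q$ and $\x,\z\in\R^K$.
\end{definition}
If only the $(p,C)$-smoothness of $m$ is known, the minimax rate is
$n^{-2p/(2p+d)}$ \cite{Sto82}, which is slow for large $d$. Faster rates are
possible in the following hierarchical composition models of \cite{KL21}.
\begin{definition}
Let $\cP\subseteq(0,\infty)\times\N$. The class $\cH(0,\cP)$ consists of the
coordinate functions on $\R^d$. For $\ell\in\N$, the class $\cH(\ell,\cP)$ of
models of level $\ell$ consists of all functions $g(h_1,\dots,h_K)$, where
$(p,K)\in\cP$, $g:\R^K\to\R$ is $(p,C)$-smooth and
$h_1,\dots,h_K\in\cH(\ell-1,\cP)$.
\end{definition}
We fix a representation of $m$ of this kind and call the functions $g$ which
occur in it, on any level, the \emph{components} of $m$. Their parameters are
written $p_g,q_g,K_g$, and $p_{\max}$, $K_{\max}$ are the largest of the $p_g$
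and the $K_g$.

\subsection{Related results for DNNs}
For sparse networks, rates independent of $d$ under composition assumptions
were obtained in \cite{BK19,Sch20}. Kohler and Langer \cite{KL21} removed the
sparsity constraint for ReLU networks, and Langer \cite{La21a} did so for the
sigmoid. Her proof uses the uniform approximation theorem of the companion
paper \cite{La21b}. There a piecewise Taylor polynomial is first approximated
away from the boundaries of a grid. It is then multiplied by a B-spline weight
which vanishes on these boundaries, and $2^K$ shifted copies are added, $K$
being the number of variables.

The closest later work that we know is by Liu, Wang, Wu and Zhang
\cite{LWWZ26}. They treat a single smooth function and Gaussian noise, for a
large class of smooth activation functions, with six hidden layers. To admit
an arbitrary design distribution they also pass to uniform approximation, by a
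weighted superposition. The recent ReLU results \cite{NL26,Na26} deal with
the boundaries by the median smoothing of \cite{LSYZ21}.

\subsection{Main result in this article}
We prove Theorem~1 of \cite{La21a} without using any result on neural networks
or empirical processes. Three points make the proof short.
\begin{enumerate}
\item The least squares estimator may be compared with a network which depends
on $\X_1,\dots,\X_n$. We therefore move the grid away from these points. No
partition of unity or median is needed, and not even a bound on the network
near the boundaries.
\item With thresholds and products, the piecewise Taylor polynomial is given
by one exact formula of depth three, namely \eqref{key} below.
\item The sigmoid enters only after the circuit for the whole model has been
built. One parameter and one induction then control all errors caused by the
sigmoid, as well as all weights.
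\end{enumerate}
The uniform approximation bound in Theorem~2 of \cite{La21a} is thus bypassed,
and we do not reprove it.

The individual devices have predecessors. Addressing $M^{2K}$ cubes by a coarse
and a fine index is the idea behind the width $M^K$ in
\cite{KL21,La21b,LSYZ21,LWWZ26}. Grids are shifted so that their boundaries
carry little mass under a given measure in \cite{BK19,VP19}. Approximation at
the design points is familiar from fixed design regression, cf.\ Chapter~11 of
\cite{GKKW02}. Products of $k$ numbers are approximated with $2^k$ neurons in
\cite{LTR17}, and gates are replaced one by one by neurons of another type in,
e.g., \cite{MSS91,ZLZ24}. Lemma~\ref{le3} adapts the standard exponential
bound and truncation arguments, cf.\ \cite{Bar91,BCK09}, and Lemma~\ref{le4}
is the usual discretization of the weights, as in \cite{La21a}.

\subsection{Notation and outline}
Vectors are bold, $x_\nu$ is a coordinate of $\x$, and $\|\cdot\|$ is the
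Euclidean norm. For a multi-index $\bk$ the symbols $\|\bk\|_1$, $\z^{\bk}$
and $\partial^{\bk}$ have their usual meaning. We write $H(t)=\ind{t\ge0}$ and
$\|f\|_{\infty,S}=\sup_{\x\in S}|f(\x)|$. By $\mathcal N(\epsilon,\F,S)$ we
mean the least size of a subset of $\F$ which approximates each member of $\F$
to within $\epsilon$ in $\|\cdot\|_{\infty,S}$. The letter $c$ stands for
positive constants which may change from one occurrence to the next. They may
depend on the fixed parameters of the statement at hand, but never on $n$,
$r$, $M$, $B$ or the set $S$.

Section~\ref{se2} states the rate of convergence, Section~\ref{se3} constructs
the comparison network, and Section~\ref{se4} supplies the statistical
argument.

\section{Main result}\label{se2}
Set
\[
\phi_n=\max_{(p,K)\in\cP}n^{-\frac{2p}{2p+K}},\qquad\text{so that}\qquad
\sqrt{n\phi_n}=\max_{(p,K)\in\cP}n^{\frac{K}{2(2p+K)}}.
\]
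For infinite $\cP$ the maxima are read as suprema.

\begin{theorem}\label{th1}
Suppose that $\supp(\X)$ is bounded, that $\E\{\exp(c_1Y^2)\}<\infty$ for some
$c_1>0$, and that $m\in\cH(\ell,\cP)$ with $\ell\in\N$ and
$\cP\subseteq[1,\infty)\times\N$. Suppose that each component $g$ of $m$ has
Lipschitz constant at most $C_{Lip}$ and that its partial derivatives of
orders $0,\dots,q_g$ are bounded in absolute value by $c_2$. Define $m_n$ by
\eqref{lse} with
\begin{itemize}
\item[\textup{(i)}] any fixed $L\ge3\ell$,
\item[\textup{(ii)}] $r=r_n\in\N$, where
$\kappa^{-1}\sqrt{n\phi_n}\le r_n\le\kappa\sqrt{n\phi_n}$ for some constant
$\kappa\ge1$,
\item[\textup{(iii)}] $\alpha=n^{c_3}$, where $c_3$ is any sufficiently large
constant,
\item[\textup{(iv)}] $\beta=\beta_n$, where $\beta_n^2\ge(2/c_1)\ln n$ for all
large $n$.
\end{itemize}
Then there is a constant $c_5$ such that, for all sufficiently large $n$,
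\[
\E\int|m_n(\x)-m(\x)|^2\,{\Pr}_{\X}(d\x)\le c_5\,\beta_n^2\,(\ln n)\,\phi_n.
\]
\end{theorem}

\begin{remark}
Theorem~1 of \cite{La21a} is the case
$L=\ell(8+\lceil\log_2\max\{K_{\max},p_{\max}+1\}\rceil)$,
\[
r_n=2^{K_{\max}}\tilde N_1\,29\binom{K_{\max}+p_{\max}}{p_{\max}}
K_{\max}^2\,p_{\max}\,\sqrt{n\phi_n}
\]
(rounded to an integer) and $\beta_n=c_4\ln n$, where $\tilde N_1$ is the
number of components on level one. These values satisfy (i), (ii) and (iv),
and our bound becomes her bound $c\,(\ln n)^3\phi_n$.
\end{remark}

\begin{remark}
With the smallest truncation level permitted in (iv), the bound is
$c\,(\ln n)^2\phi_n$.
\end{remark}

\section{Approximation of hierarchical composition models on finite sets}
\label{se3}
The following statement is all that we need from approximation theory.

\begin{theorem}\label{th2}
Let $m$ be as in Theorem~\ref{th1}, and fix $a\ge1$ and $L\ge3\ell$. There are
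constants $c_6,c_7,r_0$ such that for all integers $r_0\le r\le n$ and each set
$S\subseteq[-a,a]^d$ of at most $n$ points, some $f\in\F(L,r,n^{c_6})$
satisfies
\[
\|f-m\|_{\infty,S}\le c_7\max_g r^{-2p_g/K_g},
\]
where the maximum is over the components of $m$.
\end{theorem}

We prepare the proof by a definition and two lemmas.

\begin{definition}
A \emph{circuit} of depth $L$, width $w$ and degree $Q$ has layers
$0,\dots,L$. Layer $0$ holds the coordinates of the input. Every other layer
holds at most $w$ gates, each of which is
\[
\text{a threshold }H(A)\qquad\text{or a product }A_1\cdots A_k
\quad(1\le k\le Q).
\]
The \emph{arguments} $A,A_1,\dots,A_k$ are affine functions of the previous
layer. The output is an affine function of layer $L$. The circuit has
\emph{norm} at most $B$ if, in each of these affine functions, the absolute
values of the coefficients and of the constant term add up to at most $B$. It
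has \emph{margin} $\gamma$ on $S$ if $|A|\ge\gamma$ for each threshold $H(A)$
and each input from $S$.
\end{definition}

\begin{lemma}\label{le1}
Let $a\ge1$, and let $g:\R^K\to\R$ be $(p,C)$-smooth with partial derivatives
of orders $0,\dots,q$ bounded by $c_2$. There is a constant $c_8\ge1$ such that
for each integer $M\ge2$ and each set $S\subseteq[-a,a]^K$ of at most $n$
points there is a circuit $G$ of depth $3$, width $c_8M^K$, degree $K+q+1$,
norm at most $c_8M^{K+1}$ and margin $1/(4Kn)$ on $S$, with
\[
\|G-g\|_{\infty,S}\le c_8M^{-2p}.
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{le1}}]
\emph{Step 1: The grid.} For $\z\in[-a,a]^K$ and a shift $\theta\in[0,1)$ put
\[
t_\nu=t_\nu(\z)=\frac{M^2-1}{2a}(z_\nu+a)+\theta\in[0,M^2)
\qquad(\nu=1,\dots,K).
\]
For fixed $\z$ and $\nu$, the shifts for which $t_\nu$ is closer than
$1/(4Kn)$ to an integer form a set of measure $1/(2Kn)$. Hence we can fix
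$\theta$ such that
\begin{equation}\label{margin}
\operatorname{dist}(t_\nu(\z),\mathbb Z)\ge\frac1{4Kn}
\qquad\text{for all }\z\in S\text{ and all }\nu.
\end{equation}
Write $\lfloor t_\nu\rfloor=Mu_\nu+v_\nu$ with digit vectors
$\bu,\bv\in I=\{0,\dots,M-1\}^K$. For $\bi,\bj\in I$ let $P_{\bi,\bj}$ be the
Taylor polynomial of $g$ of degree $q$ at the point which the affine map
$\z\mapsto\bt$ sends to $M\bi+\bj$. This point lies in $[-2a,2a]^K$, so the
coefficients of the monomials $\z^{\bk}$ in $P_{\bi,\bj}$ are bounded by $c$.
The center of $P_{\bu,\bv}$ differs from $\z$ by at most $2a/(M^2-1)$ in each
coordinate. Taylor's formula and the $(p,C)$-smoothness therefore give
\[
|P_{\bu,\bv}(\z)-g(\z)|\le cM^{-2p}.
\]

\emph{Step 2: The circuit.} We compute $G(\z)=P_{\bu,\bv}(\z)$ exactly, from
\begin{equation}\label{key}
P_{\bu,\bv}(\z)=\sum_{\bj\in I}\ind{\bv=\bj}\cdot
\Big(\sum_{\bi\in I}\ind{\bu=\bi}P_{\bi,\bj}(\z)\Big).
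\end{equation}
\begin{itemize}
\item Layer 1 holds $z_\nu$ and $H(t_\nu-Mi)$ for all $\nu$ and $0\le i\le M$.
Then $t_\nu$,
\[
u_\nu=\sum_{i=1}^MH(t_\nu-Mi)\quad\text{and}\quad
\ind{u_\nu=i}=H(t_\nu-Mi)-H(t_\nu-M(i+1))
\]
$(0\le i<M)$ are affine functions of this layer.
\item Layer 2 holds the thresholds $H(t_\nu-Mu_\nu-j)$ for all $\nu$ and
$0\le j\le M$, and the products
$\z^{\bk}\ind{\bu=\bi}=\z^{\bk}\prod_\nu\ind{u_\nu=i_\nu}$ for $\bi\in I$ and
$\|\bk\|_1\le q$. Each $\ind{v_\nu=j}$ is a difference of two of these
thresholds. Each bracket in \eqref{key} is a linear combination of these
products.
\item Layer 3 holds, for each $\bj\in I$, the product of the corresponding
bracket and the $K$ factors $\ind{v_\nu=j_\nu}$. The output is the sum of these
gates.
\end{itemize}
The layers contain $K(M+2)$, $K(M+1)+\binom{K+q}{q}M^K$ and $M^K$ gates, and no
product has more than $K+q+1$ factors. The absolute coefficients add up to at
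most $cM^2$ in the argument of a threshold and to at most $cM^K$ elsewhere.
Finally, the argument of each threshold equals some $t_\nu$ minus an integer,
so \eqref{margin} yields the margin.
\end{proof}

Formula \eqref{key} explains why full connectivity helps. The $M^{2K}$ Taylor
polynomials are stored in the connections between layers 2 and 3, and these
layers have only $cM^K$ gates.

\begin{lemma}\label{le2}
Let $B\ge2$ and $S\subseteq[-B,B]^d$. Let $G$ be a circuit of depth $L\ge1$,
width $w\in\N$, degree $Q$, norm at most $B$ and margin $1/B$ on $S$. Then
$\|f-G\|_{\infty,S}\le1/B$ for some $f\in\F(L,2^Qw,B^{c_9})$, where $c_9$
depends only on $L$ and $Q$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{le2}}]
All inputs are taken from $S$, and all constants depend only on $L$ and $Q$.
As $B\ge2$, constant factors can be absorbed into powers of $B$. If one layer
is bounded by $V\ge1$, then the arguments in the next layer are bounded by
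$BV$ and its gates by $(BV)^Q$. So for some $D=B^c$ all arguments in $G$ are at
most $D-1$ in absolute value.

\emph{Step 1: Substitutes for the gates.} Let $0<\eta\le1$. We replace $H(t)$
by $\sigma(t/\eta)$. For $|t|\ge1/(2B)$ the error is at most
$e^{-|t|/\eta}\le\eta/|t|\le2B\eta$.

Since $\sigma$ is not a polynomial, we can fix $b_k\in\R$ with
$\sigma^{(k)}(b_k)\ne0$. We replace a product $t_1\cdots t_k$ by the left-hand
side of
\[
\sum_{\by\in\{0,1\}^k}
\frac{(-1)^{k-\|\by\|_1}\,\sigma(b_k+\eta\,\by^\top\bt)}{\eta^k\,\sigma^{(k)}(b_k)}
=t_1\cdots t_k\int_{[0,1]^k}
\frac{\sigma^{(k)}(b_k+\eta\,\by^\top\bt)}{\sigma^{(k)}(b_k)}\,d\by .
\]
The identity follows by integrating in one variable at a time. All derivatives
of $\sigma$ are polynomials in $\sigma$ and hence bounded. So for
$\bt\in[-D,D]^k$ the integrand is within $cD\eta$ of $1$, and the error is at
most $cD^{k+1}\eta$.

Making all these replacements and keeping the affine functions, we obtain a
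sigmoid network $f$ with $L$ hidden layers of at most $2^Qw$ neurons.

\emph{Step 2: Error and weights.} Let $e_s$ be the largest difference on $S$
between the value of a gate in layer $s$ of $G$ and the value of its substitute
in $f$. Then $e_0=0$. Suppose that $e_{s-1}\le1/(2B^2)$. The arguments in layer
$s$ then move by at most $Be_{s-1}\le1/(2B)$. Hence the argument of a threshold
keeps its sign and has absolute value at least $1/(2B)$. The arguments of a
product stay in $[-D,D]$, and their exact product moves by at most
$QD^{Q-1}Be_{s-1}$. Together with Step 1 this gives
\[
e_s\le\Lambda(e_{s-1}+\eta)
\]
for some $\Lambda=B^c$ which does not depend on $\eta$. Now choose
$\eta=(2\Lambda)^{-L}/(2B^2)$. By induction,
$e_s\le(2\Lambda)^s\eta\le1/(2B^2)$ for all $s\le L$, and thus
$\|f-G\|_{\infty,S}\le Be_L\le1/B$.

The input of each neuron, as well as the output of $f$, is an affine function
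of the preceding substitutes (or of $\x$) with coefficients bounded by
$cB/\eta$. Each substitute is a linear combination of its own neurons with
coefficients bounded by $c\eta^{-Q}$. So all weights of $f$ are bounded by
$cB\eta^{-Q-1}\le B^{c_9}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th2}}]
We may assume $a\ge c_2+1$. Let $c_8$ be a constant for which Lemma~\ref{le1}
holds for all components, and put
\[
Q=K_{\max}+\lceil p_{\max}\rceil,\qquad
M_g=\bigg\lfloor\Big(\frac{r}{2^Qc_8K_{\max}^{\ell}}\Big)^{1/K_g}\bigg\rfloor,
\qquad\delta=\max_g r^{-2p_g/K_g}.
\]
If $r_0$ is large, then $2\le M_g\le n$ and $M_g^{-2p_g}\le c\delta$.

\emph{Step 1: A circuit for $m$.} By induction on $i$ we construct, for each
model $h$ of level $i$ in the representation of $m$, a circuit $\hat h$ of
depth $3i$ with
\[
\|\hat h-h\|_{\infty,S}\le c\delta\quad\text{and}\quad
\|\hat h\|_{\infty,S}\le a.
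\]
On level $0$ we take $\hat h=h$. If $h=g(h_1,\dots,h_K)$, we apply
Lemma~\ref{le1} to $g$, $M_g$ and the set
$\{(\hat h_1(\x),\dots,\hat h_K(\x)):\x\in S\}\subseteq[-a,a]^K$. With the
resulting $G$ we set $\hat h=G(\hat h_1,\dots,\hat h_K)$. That is, the circuits
$\hat h_j$ run in parallel and their outputs are inserted into the arguments of
the first layer of $G$. Then
\[
\|\hat h-h\|_{\infty,S}\le c_8M_g^{-2p_g}
+C_{Lip}\sqrt K\max_j\|\hat h_j-h_j\|_{\infty,S}\le c\delta.
\]
For large $r_0$ this is at most $1$, so $\|\hat h\|_{\infty,S}\le c_2+1\le a$.
This completes the induction. We extend $\hat m$ to depth $L$ by layers which
consist of a single product with one factor.

\emph{Step 2: A network for $m$.} At most $K_{\max}^\ell$ circuits from
Lemma~\ref{le1} run in parallel in $\hat m$. By the choice of $M_g$, the
circuit $\hat m$ thus has width $\lfloor2^{-Q}r\rfloor$. It has degree $Q$ and
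margin $1/(4K_{\max}n)$ on $S$. Inserting outputs into arguments at most
multiplies the two bounds on the norms, so its norm is at most
$(c_8n^{K_{\max}+1})^2$. Lemma~\ref{le2} therefore applies with $B=n^c$ for a
large constant $c\ge2p_{\max}$. It yields $f\in\F(L,r,n^{c_6})$ with
$\|f-\hat m\|_{\infty,S}\le n^{-2p_{\max}}\le\delta$, and Step 1 finishes the
proof.
\end{proof}

\section{Proof of the main result}\label{se4}
\subsection{An auxiliary result on least squares estimators}
The next lemma shows that approximation at the design points is enough.

\begin{lemma}\label{le3}
Let $m_n$ be given by \eqref{lse} with $\F=\F(L,r,\alpha)$, and let
$|m|\le\beta$. Suppose that for each set $S\subseteq\supp(\X)$ of at most $n$
points some $f\in\F$ satisfies $\|f-m\|_{\infty,S}\le\delta$. Let
$\epsilon>0$, $N=\mathcal N(\epsilon,\F,\supp(\X))$ and
$\tau=\E\{Y^2\ind{|Y|>\beta}\}$. Then
\[
\E R(m_n)\le2\delta^2+\frac{64\beta^2\ln N}{n}+12\beta\epsilon+24\tau.
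\]
\end{lemma}

\begin{proof}[\textbf{Proof}]
For a bounded function $h$ set
\[
W_h=|Y-h(\X)|^2-|Y-m(\X)|^2=\big(m(\X)-h(\X)\big)\big(2Y-h(\X)-m(\X)\big)
\]
and $Z_h=W_h\ind{|Y|\le\beta}$. Let $\bar W_h$ and $\bar Z_h$ be the
corresponding averages over the sample. Note that
$\E\{W_h|\X\}=|h(\X)-m(\X)|^2$.

\emph{Step 1: The empirical error.} Given $\X_1=\x_1,\dots,\X_n=\x_n$, choose
$f\in\F$ within $\delta$ of $m$ at these points. Then
$\bar W_{\tilde m_n}\le\bar W_f$, and $\bar W_f$ has conditional mean at most
$\delta^2$. Thus $\E\{\bar W_{\tilde m_n}|\X_1,\dots,\X_n\}\le\delta^2$ almost
surely. (The choice of $f$ need not be measurable, since $f$ does not occur in
this conclusion.) If $|Y_i|\le\beta$, then
$|Y_i-m_n(\X_i)|\le|Y_i-\tilde m_n(\X_i)|$. Otherwise
$|Y_i-m(\X_i)|^2\le4Y_i^2$. Hence
\begin{equation}\label{emp}
\bar Z_{m_n}\le\bar W_{\tilde m_n}+\frac4n\sum_{i=1}^nY_i^2\ind{|Y_i|>\beta},
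\qquad\text{and so}\qquad\E\bar Z_{m_n}\le\delta^2+4\tau.
\end{equation}

\emph{Step 2: The $L_2$ error.} Fix $h$ with $|h|\le\beta$. Then
$|Z_h|\le4\beta|h(\X)-m(\X)|\le8\beta^2$, and $|W_h|\le8Y^2$ if $|Y|>\beta$.
Therefore
\[
\E Z_h\ge R(h)-8\tau\quad\text{and}\quad\E Z_h^2\le16\beta^2R(h).
\]
Let $\lambda=1/(32\beta^2)$. From $e^{-t}\le1-t+t^2$ for $|t|\le1$ we get
\[
\E e^{-\lambda Z_h}\le1-\lambda\big(R(h)/2-8\tau\big)
\le e^{-\lambda(R(h)/2-8\tau)}.
\]
By independence, $\Delta_h=R(h)/2-8\tau-\bar Z_h$ satisfies
$\E e^{n\lambda\Delta_h}\le1$. Let $h_1,\dots,h_N$ be obtained by applying
$T_\beta$ to an $\epsilon$-cover of $\F$. Jensen's inequality gives
\[
\E\max_j\Delta_{h_j}\le\frac1{n\lambda}\ln\sum_{j=1}^N\E e^{n\lambda\Delta_{h_j}}
\le\frac{32\beta^2\ln N}{n}.
\]
Some $h_j$ is within $\epsilon$ of $m_n$ on $\supp(\X)$. Replacing $m_n$ by
this $h_j$ changes each of $R$ and $\bar Z$ by at most $4\beta\epsilon$. So
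$\Delta_{m_n}\le\max_j\Delta_{h_j}+6\beta\epsilon$, and consequently
\[
\tfrac12\E R(m_n)\le\E\bar Z_{m_n}+8\tau+6\beta\epsilon+\frac{32\beta^2\ln N}{n}.
\]
It remains to insert \eqref{emp}.
\end{proof}

\subsection{A bound on the covering number}
\begin{lemma}\label{le4}
For $a,\alpha\ge1$ and $0<\epsilon\le1$ we have
\[
\ln\mathcal N\big(\epsilon,\F(L,r,\alpha),[-a,a]^d\big)
\le c_{10}\,r^2\ln(2r\alpha/\epsilon),
\]
where $c_{10}$ depends only on $a$, $d$ and $L$.
\end{lemma}

\begin{proof}[\textbf{Proof}]
Round each weight of a network towards zero to a multiple of $\xi>0$. Let
$\zeta_s$ be the largest resulting change, on $[-a,a]^d$, in the input of a
neuron of layer $s$, and let $\zeta_{L+1}$ be the largest change in the output.
As $\sigma$ is $1$-Lipschitz with values in $[0,1]$,
\[
\zeta_1\le(d+1)a\xi\quad\text{and}\quad\zeta_{s+1}\le r\alpha\zeta_s+(r+1)\xi.
\]
Hence $\zeta_{L+1}\le(d+1)a(3r\alpha)^L\xi$. Choose $\xi$ such that this bound
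equals $\epsilon$. The rounded networks then form an $\epsilon$-cover. They
have at most $(d+1+2L)r^2$ weights, each with at most $2\alpha/\xi+1$ possible
values.
\end{proof}

\subsection{Proof of Theorem~\ref{th1}}
Fix $a\ge1$ with $\supp(\X)\subseteq[-a,a]^d$, and let $c_3\ge c_6$. We have
$1/n\le\phi_n\le1$ and $n\phi_n\to\infty$. So for large $n$ we have
$r_0\le r_n\le n$, and also $\beta_n\ge1$ and $|m|\le c_2\le\beta_n$. We apply
Lemma~\ref{le3} with $\epsilon=1/n$.

By (ii), $r_n\ge\kappa^{-1}n^{K_g/(2(2p_g+K_g))}$ for each component $g$.
Hence Theorem~\ref{th2} gives the hypothesis of Lemma~\ref{le3} with
\[
\delta^2=c_7^2\max_g r_n^{-4p_g/K_g}
\le c\max_g n^{-\frac{2p_g}{2p_g+K_g}}\le c\,\phi_n.
\]
Lemma~\ref{le4}, (ii) and (iii) give
$\ln N\le c\,r_n^2\ln n\le c\,n\phi_n\ln n$. Finally,
$Y^2\le(2/c_1)e^{c_1Y^2/2}$ and
$\ind{|Y|>\beta_n}\le e^{c_1(Y^2-\beta_n^2)/2}$, so (iv) implies
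\[
\tau\le\frac2{c_1}\,e^{-c_1\beta_n^2/2}\,\E\{\exp(c_1Y^2)\}\le\frac cn.
\]
Altogether,
\[
\E R(m_n)\le c\Big(\phi_n+\beta_n^2(\ln n)\phi_n+\frac{\beta_n+1}{n}\Big)
\le c_5\,\beta_n^2\,(\ln n)\,\phi_n,
\]
which is the assertion.\qed

\end{document}
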